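# On the Limits of Gradient-enhanced $\ell_1$-minimization for Uniform Recovery of Hermite Polynomial Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient-enhanced sample of a function of $d$ inputs supplies $d+1$ equations for its polynomial chaos coefficients. We study how much this can improve the uniform $\ell_2/\ell_1$ error estimate of order $s$, on which the analysis of Peng, Hampton and Doostan rests. We consider Hermite expansions of fixed order $p\ge3$, exact data, and large $d$. For Gaussian samples, fixed $\eta>0$ and $(\log d)^{2p}\le s\le d^{p-1-\eta}$, gradients save at most a constant factor: every recovery method needs order $s\log d$ samples, and that many function values already suffice. For freely chosen points and $s\ge(\log d)^{2p}$, the optimal number of samples is $\min\{s,\max\{d^{\lfloor p/2\rfloor},s^{1-1/p}\}\}$, up to a factor $O(\log^2 d)$. A polynomial saving is therefore possible, but only beyond $s\approx d^{\lfloor p/2\rfloor}$, and Gaussian sampling misses it throughout the stated range. The lower bounds concern estimates valid for all expansions at once. They do not concern a single fixed expansion, or exact recovery of exactly sparse ones.

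**Keywords:** Polynomial chaos, Compressive sampling, Gradient-enhanced $\ell_1$-minimization, Lower bounds, Sample design

## 1. Introduction

In Uncertainty Quantification, a Quantity of Interest (QoI) $u(\boldsymbol\Xi)$ depends on many random inputs, and each evaluation may require an expensive simulation. A polynomial chaos expansion (PCE) [2] replaces $u$ by a combination of $P$ orthonormal polynomials. When few coefficients are significant, $\ell_1$-minimization can estimate them from $N\ll P$ simulations [3].

An adjoint solver often provides the whole gradient of $u$ for about the price of one more simulation. The number of equations then rises from $N$ to $N(d+1)$, and experiments show a clear benefit [1, 4]. Peng, Hampton and Doostan [1] analyzed this method for Hermite PCE with Gaussian samples. They bound the Restricted Isometry Constant (RIC) of the measurement matrix through a coherence parameter, and show that suitably normalized gradients do not increase that parameter. For exact data, a small RIC of order $2s$ gives
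$$
\|u-\hat u\|_2\le \frac{K}{\sqrt s}\,\sigma_s(u)\qquad\text{for every }u\text{ of order at most }p. \tag{1}
$$
Here $\hat u$ is the computed expansion, $\|\cdot\|_2$ is the root-mean-square norm, and $\sigma_s(u)$ is the $\ell_1$ norm of all but the $s$ largest coefficients.

Guo, Narayan and Zhou [5] extended the coherence analysis to other bases. Adcock and Sui [6] proved, for weighted $\ell_1$-minimization in Sturm–Liouville bases, that gradients give an error bound in a stronger norm at the same order of sample size. These works give sufficient conditions, and leave open whether a better analysis would yield (1) from far fewer samples. The general necessary condition from the theory of widths [7, 8] counts equations and reads $N(d+1)\gtrsim s\log(eP/s)$. It allows a saving by a factor of order $d$.

### 1.1. Contribution of this work

We determine the possible saving for fixed $p\ge3$ and large $d$.

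For Gaussian samples, Theorem 3.2 shows that (1) needs $N\gtrsim s\log d$ whenever $(\log d)^{2p}\le s\le d^{p-1-\eta}$, with $\eta>0$ fixed. This exceeds the equation-counting bound by a factor of order $d$, and function values alone match it. The bound applies to every recovery method, so no normalization or preconditioning avoids it.

For arbitrary points, Theorem 3.3 shows that $N\gtrsim s$ remains necessary up to $s\approx d^{\lfloor p/2\rfloor}$. Beyond this level, Theorem 3.4 constructs structured points that need polynomially fewer samples than Gaussian ones and are optimal up to logarithms. This differs from the situation for function values, where independent samples perform well (Theorem 3.1 below, and [11] for bounded systems).

Theorems 3.2 and 3.4 are the main results, and to our knowledge both are new. For quadratic forms a gradient is a matrix–vector product, and related query bounds for approximating a given matrix appear in [14, 15]. The techniques we borrow are credited where they are used.

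Section 2 formulates the problem and Section 3 states the results. Section 4 specializes them to third-order expansions. Section 5 contains the proofs.

## 2. Method Synopsis

### 2.1. Polynomial chaos expansion

Let $\boldsymbol\Xi$ be a standard Gaussian vector in $\mathbb R^d$, with $d\ge3$. Let $\psi_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal probabilists' Hermite polynomials, so that $\partial_i\psi_\alpha=\sqrt{\alpha_i}\,\psi_{\alpha-e_i}$. The space $\mathcal P$ of polynomials of total order at most $p$ has dimension $P=\binom{d+p}{p}$.

For $f=\sum c_\alpha\psi_\alpha$, the norms $\|f\|_1$ and $\|f\|_2$ are those of the coefficient vector. The coefficient $c_0(f)$ is the mean of $f(\boldsymbol\Xi)$.

Throughout, $p\ge3$ is fixed and $q=\lfloor p/2\rfloor$. The positive constants $c,C$, and those implied by $\lesssim$, depend only on $p$ unless stated otherwise. The notation $o(1)$ refers to $d\to\infty$, uniformly in $N$ and $s$ within the stated ranges.

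### 2.2. $\ell_1$-minimization with gradient information

Given $X=\{\xi^{(1)},\dots,\xi^{(N)}\}\subset\mathbb R^d$, the gradient-enhanced method computes
$$
\hat u\in\arg\min\{\|f\|_1:\ f\in\mathcal P,\ f=u\text{ and }\nabla f=\nabla u\text{ on }X\}. \tag{2}
$$
The standard method omits the gradient constraints. The two null spaces are
$$
\mathcal N(X)=\{f\in\mathcal P: f|_X=0\},\qquad \tilde{\mathcal N}(X)=\{f\in\mathcal N(X):\nabla f|_X=0\}.
$$
We measure them by the radii
$$
\rho(X)=\sup_{f\in\mathcal N(X),\,\|f\|_1\le1}\|f\|_2,\qquad
\tilde\rho(X)=\sup_{f\in\tilde{\mathcal N}(X),\,\|f\|_1\le1}\|f\|_2 .
$$
We have $\tilde\rho\le\rho$, and neither radius increases when points are added. A *recovery method* is any map from the data to $\mathcal P$, and it may depend on $X$. The following link with (1) is due to Kashin and Temlyakov [9].

**Lemma 2.1.** *If some recovery method using values and gradients on $X$ satisfies (1), then $\tilde\rho(X)\le K/\sqrt s$. Conversely, if $\tilde\rho(X)\le1/(4\sqrt s)$, then (2) satisfies (1) with $K=1$. The same statements hold for function values alone, with $\rho$ in place of $\tilde\rho$.*

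The gradient-normalization of [1] rescales $c_\alpha$ by $(1+|\alpha|)^{1/2}\in[1,\sqrt{p+1}]$. It changes only the constants in our results.

## 3. Theoretical Discussion

We first record what function values achieve. We then add gradients, at Gaussian points and at chosen points.

### 3.1. Standard $\ell_1$-minimization analysis

**Theorem 3.1.** *Let $X$ consist of $N\ge(\log d)^{2p}$ independent standard Gaussian points. With probability at least $1-1/d$,*
$$\rho(X)\le C\sqrt{\frac{\log d}{N}}.$$

This baseline is not new in substance. It is an instance of recovery under weak moment assumptions, as developed by Lecué and Mendelson [10]. We include a short proof because its main tool is needed again later.

### 3.2. Gradient-enhanced analysis with Gaussian samples

The gradient-enhanced system has fewer equations than unknowns until $N$ is of order $d^{p-1}$. The next theorem covers this range, apart from logarithmic factors at its two ends.

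**Theorem 3.2.** *Let $X$ consist of $N$ independent standard Gaussian points, where*
$$(\log d)^{2p}\le N\le d^{p-1}/(\log d)^3. \tag{3}$$
*With probability $1-o(1)$,*
$$
c\sqrt{\frac{\log(d^{p-1}/N)}{N}}\ \le\ \tilde\rho(X)\ \le\ \rho(X)\ \le\ C\sqrt{\frac{\log d}{N}} .
$$

For $N\le d^{p-1-\eta}$ the two sides have the same order. The $Nd$ derivative equations then reduce the radius by at most a factor depending on $p$ and $\eta$.

**Corollary 1.** *Fix $\eta>0$ and $K\ge1$, and let $(\log d)^{2p}\le s\le d^{p-1-\eta}$. For $N$ Gaussian samples, each of the following holds with probability $1-o(1)$.*

1. *If $N\le c(p,\eta)K^{-2}s\log d$, no recovery method using values and gradients satisfies (1).*
2. *If $N\ge Cs\log d$, standard $\ell_1$-minimization satisfies (1).*

**Remark 3.1.** If a matrix has RIC $\delta_{2s}\le0.4$, then $\ell_1$-minimization with that matrix satisfies the $\ell_2/\ell_1$ estimate with an absolute constant [8, Theorem 6.12]. Part 1 therefore also limits the RIC approach of [1]. With $N\le c(p,\eta)s\log d$, the gradient-normalized matrix has $\delta_{2s}>0.4$ with probability $1-o(1)$. This remains true after left multiplication by any matrix, even one chosen after seeing the samples.

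### 3.3. Gradient-enhanced analysis with chosen samples

There are two obstructions that no choice of points removes.

**Theorem 3.3.** *Let $X$ be any set of $N\ge1$ points in $\mathbb R^d$.*

1. *If $2N\le\binom{d+q}{q}$, then $\tilde\rho(X)\ge cN^{-1/2}$.*
2. *If $N(d+1)<P$, then $\tilde\rho(X)\ge cN^{-p/(2(p-1))}$.*

The second bound becomes attainable within a constant factor of the sample size at which the first stops applying.

**Theorem 3.4.** *For every $N\ge p^{p+2}(2d)^q$ there is a set $X$ of at most $N$ points with*
$$\tilde\rho(X)\le C\,(\log d)\,N^{-p/(2(p-1))}.$$

The optimal radius therefore drops abruptly. As $N$ grows from $cd^q$ to $Cd^q$, it falls by a factor of order at least $d^{q/(2(p-1))}/\log d$.

**Corollary 2.** *Let $N_\star(s)$ be the least number of points whose values and gradients allow (1) with $K=1$. Put*
$$\Phi(s)=\min\{s,\ \max\{d^{q},\,s^{1-1/p}\}\}.$$
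*For $(\log d)^{2p}\le s\le P$,*
$$c\,\Phi(s)\le N_\star(s)\le C\,\Phi(s)\log^2d,$$
*and the upper bound is achieved by (2).*

**Remark 3.2.** The lower bound in Corollary 2 also holds for deterministic adaptive sampling. To see this, apply Theorem 3.3 to the points selected when $u=0$.

### 3.4. A note on the mean and the remaining coefficients

The polynomial constructed for Theorem 3.2 has a large mean, so one may ask whether only the mean is hard to recover. Define
$$\tilde\rho_0(X)=\sup\{\|f-c_0(f)\|_2:\ f\in\tilde{\mathcal N}(X),\ \|f\|_1\le1\}.$$

**Theorem 3.5.** *Under the assumptions of Theorem 3.2 and for large $d$, with probability at least $0.9$,*
$$
c\,\omega\le\tilde\rho_0(X)\le C\,\omega\log d,\qquad \omega=\min\Big\{\frac1{\sqrt N},\ \frac{d^{(p-2)/2}}{N}\Big\}.
$$

Up to logarithms, Gaussian gradients thus give no improvement for the other coefficients until $N\approx d^{p-2}$. From there on their rate improves from $N^{-1/2}$ to $N^{-1}$, while the rate for the mean stays at $N^{-1/2}$.

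## 4. The Third-order Case

All three experiments in [1] use $p=3$. For this order and $s=d^\gamma$, Corollaries 1 and 2 give the following sample sizes for (1), up to logarithms.

| Data | $0<\gamma\le1$ | $1\le\gamma\le3/2$ | $3/2\le\gamma<2$ |
|---|---|---|---|
| Values, Gaussian points | $s$ | $s$ | $s$ |
| Values and gradients, Gaussian points | $s$ | $s$ | $s$ |
| Values and gradients, optimal points | $s$ | $d$ | $s^{2/3}$ |

The points of Theorem 3.4 here have the form $av+a'v'$, with $a,a'\in\{0,1,2\}$ and sign vectors $v,v'$. Some of these vectors come from a Hadamard matrix. Some come from a pool of about $\sqrt N$ vectors that is reused many times, and the rest are drawn afresh.

The table does not conflict with the gains observed in [1]. Those experiments fix a QoI and then draw samples, whereas (1) must hold for all expansions on one sample set. Corollary 1 shows that a gain growing with $d$ under Gaussian sampling, in its range of $s$, has to be explained by a guarantee other than (1).

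## 5. Proofs

For vectors, matrices and tensors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise norms, and $\|\cdot\|$ is the operator norm. We use three known tools.

**Hypercontractivity** [19, Chapters 9 and 11]. If $Y$ is a polynomial of degree at most $n$ in independent standard Gaussians, or in independent random signs, then $\|Y\|_{L^k}\le(k-1)^{n/2}\|Y\|_{L^2}$ for $k\ge2$. Taking $k=4$ and applying Hölder's inequality gives
$$\mathbb E|Y|\ge3^{-n}\|Y\|_{L^2}. \tag{4}$$

**Symmetrization and contraction** [20, Lemma 6.3 and Theorem 4.12]. For independent random vectors $a_1,\dots,a_M\in\mathbb R^n$, put
$$Z=\sup_{\|v\|_1\le1}\Big|\frac1M\sum_t\big(|\langle a_t,v\rangle|-\mathbb E|\langle a_t,v\rangle|\big)\Big|.$$
With independent signs $\varepsilon_t$ and $k\ge1$,
$$\|Z\|_{L^k}\le4\,\Big(\mathbb E\Big\|\frac1M\sum_t\varepsilon_ta_t\Big\|_\infty^k\Big)^{1/k}. \tag{5}$$
In particular, if all entries of the $a_t$ are $\pm1$, then
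$$\mathbb EZ\le4\sqrt{2\log(2n)/M}. \tag{6}$$

**Matrix Rosenthal inequality** [18, Theorem 5.1]. For independent positive semidefinite $n\times n$ matrices $Y_t$,
$$\mathbb E\Big\|\sum_tY_t\Big\|\le2\Big\|\sum_t\mathbb EY_t\Big\|+C\log(2n)\,\mathbb E\max_t\|Y_t\|, \tag{7}$$
where $C$ is absolute.

### 5.1. Lemma 2.1

*Proof.* A method satisfying (1) returns $0$ on zero data. It therefore returns $0$ for each $f\in\tilde{\mathcal N}(X)$, which gives $\|f\|_2\le K\|f\|_1/\sqrt s$.

For the converse, let $h=\hat u-u$, and let $S$ index the $s$ largest coefficients of $u$. Minimality gives $\|h\|_1\le2\|h_S\|_1+2\sigma_s(u)$. Also $\|h_S\|_1\le\sqrt s\,\tilde\rho\,\|h\|_1\le\|h\|_1/4$. Hence $\|h\|_1\le4\sigma_s(u)$ and $\|h\|_2\le\sigma_s(u)/\sqrt s$. The argument for $\rho$ is identical. $\blacksquare$

### 5.2. Theorem 3.1

*Proof.* Take $a_t=(\psi_\alpha(\xi^{(t)}))_{|\alpha|\le p}$ and $M=N$. By (4), $\rho(X)\le3^pZ$.

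Let $k=\lceil\log d\rceil$. The centered polynomial $\sum_t\psi_\alpha(\xi^{(t)})^2-N$ has degree at most $2p$ and $L^2$ norm at most $3^p\sqrt N$. Hypercontractivity, first in the signs and then in the samples, gives
$$
\Big\|\sum_t\varepsilon_t\psi_\alpha(\xi^{(t)})\Big\|_{L^k}^2\le k\Big\|\sum_t\psi_\alpha(\xi^{(t)})^2\Big\|_{L^k}\le k\big(N+(3k)^p\sqrt N\big)\lesssim kN .
$$
Since $P^{1/k}\lesssim1$, (5) yields $\|Z\|_{L^k}\lesssim\sqrt{k/N}$. Finally, $\mathbb P(Z>e\|Z\|_{L^k})\le e^{-k}\le1/d$. $\blacksquare$

### 5.3. Theorem 3.2

Only the lower bound remains. We start from a quadratic with mean one and bounded $\ell_1$ norm. A multilinear form with mean zero, whose coefficients are classical Riesz products, nearly reproduces its values and gradients on $X$. An interpolation step then removes the remaining discrepancy. Correcting a radial quadratic to fit Gaussian points is an idea also used in ellipsoid fitting [16].

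Set
$$m=\lfloor d/p\rfloor,\qquad\Lambda=\frac{m^{p-1}}N,\qquad L=\frac{\log\Lambda}{2p},\qquad\tau=\sqrt{L/N}.$$
By (3), $\Lambda\gtrsim(\log d)^3$. Hence $L\to\infty$, and $L$ is comparable to $\log(d^{p-1}/N)$. For large $d$ we also have $L\ge1$, $e^L\le\sqrt m$ and $L^2\le N$.

Split the first $pm$ variables into blocks $y^1,\dots,y^p\in\mathbb R^m$. All polynomials below depend only on these variables. Write $\nabla_\ell$ for the gradient in block $\ell$, and $y_t^\ell$ for block $\ell$ of $\xi^{(t)}$.

We begin with the interpolation step. Let
$$z_t^\ell=(L,y_t^\ell)\in\mathbb R^{m+1},\qquad v_t^\ell=z_t^\ell/\|z_t^\ell\|_2 .$$
In $(\mathbb R^{m+1})^{\otimes p}$, let $\Pi_{t,\ell}$ be the orthogonal projection onto
$$v_t^1\otimes\dots\otimes v_t^{\ell-1}\otimes\mathbb R^{m+1}\otimes v_t^{\ell+1}\otimes\dots\otimes v_t^p .$$
Let $V_t$ be the sum of these $p$ subspaces, and let the columns of $B_t$ be an orthonormal basis of $V_t$. Put $\Pi_t=B_tB_t^T$ and $B=[B_1,\dots,B_N]$.

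**Lemma 5.1.** *With probability $1-o(1)$, $\|B^TB-I\|\le1/2$, and $\|z_t^\ell\|_2^2\ge m/2$ for all $t,\ell$.*

*Proof.* We adapt to blocks the decoupling argument for independent columns in [17]. The second assertion follows from $\mathbb P(\|y_t^\ell\|_2^2<m/2)\le e^{-m/16}$ and a union bound.

For fixed $t$ the projections $\Pi_{t,\ell}$ commute, so $\Pi_t\preceq\sum_\ell\Pi_{t,\ell}$. The matrix $\mathbb E\,v_t^\ell(v_t^\ell)^T$ is diagonal by symmetry. Its entries are at most $L^2/(m-2)$, because $\mathbb E\|y_t^\ell\|_2^{-2}=1/(m-2)$. Thus
$$\mathbb E\,\Pi_t\preceq\kappa I,\qquad\kappa=p\Big(\frac{L^2}{m-2}\Big)^{p-1},$$
and
$$N\kappa\log m\lesssim(\log\Lambda)^{2p-2}\Lambda^{-2/3}=o(1). \tag{8}$$

Since $p\ge3$, any two slots $\ell,\ell'$ leave a third slot untouched. For $t\ne t'$ this gives
$$\|\Pi_t\Pi_{t'}\|^2\le\sum_{\ell,\ell'}\|\Pi_{t,\ell}\Pi_{t',\ell'}\|^2\le p^2\max_j\langle v_t^j,v_{t'}^j\rangle^2 .$$
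When all blocks have squared norm at least $m/2$, the quantity $|\langle v_t^j,v_{t'}^j\rangle|$ is at most $2L^2/m$ plus the absolute cosine of the angle between $y_t^j$ and $y_{t'}^j$. That cosine exceeds $x$ with probability at most $2e^{-mx^2/2}$. As $N\le m^{p-1}$, a union bound gives
$$\zeta:=\mathbb E\max_{t\ne t'}\|\Pi_t\Pi_{t'}\|^2\lesssim\frac{\log m}m .$$

Fix disjoint sets $J,J'\subset\{1,\dots,N\}$, and let $B_J,B_{J'}$ be the corresponding block submatrices. We apply (7) three times, always in dimension polynomial in $m$.

First, $\mathbb E\|B_J\|^2=\mathbb E\|\sum_{t\in J}\Pi_t\|\lesssim\log m$.

Second, condition on the samples in $J'$. Sum over $t\in J$ the independent block diagonal matrices $\operatorname{diag}(B_{t'}^T\Pi_tB_{t'})_{t'\in J'}$. This gives
$$\mathbb E\max_{t'\in J'}\|B_J^TB_{t'}\|^2\lesssim N\kappa+\zeta\log m .$$

Third, condition on the samples in $J$, and sum $B_J^T\Pi_{t'}B_J$ over $t'\in J'$. Using the first two bounds and (8),
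$$
\mathbb E\|B_J^TB_{J'}\|^2\lesssim N\kappa\,\mathbb E\|B_J\|^2+(\log m)(N\kappa+\zeta\log m)=o(1).
$$

The diagonal blocks of $B^TB-I$ vanish. Hence $B^TB-I$ is four times the average, over all subsets $J$, of $B_J^TB_{J^c}$ padded with zeros. It follows that $\mathbb E\|B^TB-I\|=o(1)$, and Markov's inequality finishes the proof. $\blacksquare$

*Proof of Theorem 3.2.* **Step 1: the quadratic and the multilinear form.** Let
$$f_0=1+\frac1{2m}\sum_{\ell=1}^p\big(\|y^\ell\|_2^2-m\big).$$
Then $c_0(f_0)=1$, $\|f_0\|_1=1+p/\sqrt2$ and $\nabla_\ell f_0=y^\ell/m$.

For $a\in\{1,\dots,m\}^p$ write $y^a=\prod_\ell y^\ell_{a_\ell}$, and let $y_t^a$ be its value at $\xi^{(t)}$. Each $y^a$ is a Hermite basis function. Define
$$w_a=\prod_{t=1}^N(1+\tau y_t^a),\qquad g=\frac1{\tau m^p}\sum_aw_a\,y^a .$$
Then $c_0(g)=0$.

The inequality $|1+x|\le1+x+2x^4$ gives
$$\mathbb E|w_a|\le(1+2\cdot3^p\tau^4)^N\le\exp(2\cdot3^pL^2/N)\lesssim1 .$$
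Also $\mathbb Ew_a^2=(1+\tau^2)^N\le e^L$. The variables $w_a$ and $w_{a'}$ are independent unless $a$ and $a'$ agree in some position. The variance of $m^{-p}\sum_a|w_a|$ is therefore at most $pe^L/m=o(1)$. With probability $1-o(1)$,
$$\|g\|_1\lesssim\sqrt{N/L}. \tag{9}$$

**Step 2: the gradient of $g$ at the samples.** Fix $t$, $\ell$ and $b\in\{1,\dots,m\}$. Let $Y$ be coordinate $b$ of $y_t^\ell$. For $a$ with $a_\ell=b$, write $y_t^a=YU_a$, where $U_a$ is the product of the other $p-1$ factors. Then
$$G:=m\,\frac{\partial g}{\partial y_b^\ell}(\xi^{(t)})=\frac1{\tau m^{p-1}}\sum_{a:\,a_\ell=b}w_aU_a .$$
Independence of the samples gives $\mathbb E[w_aU_aY]=\tau$, so $\mathbb E[GY]=1$.

Suppose $a\ne a'$ agree in position $\ell$ and in exactly $j$ other positions. In $\mathbb E[w_aw_{a'}U_aU_{a'}]$, every sample other than $t$ contributes a factor $1$. Sample $t$ contributes
$$\mathbb E[(1+\tau YU_a)(1+\tau YU_{a'})U_aU_{a'}]=\tau^2\,\mathbb E[U_a^2U_{a'}^2]=\tau^23^j .$$
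For $a=a'$ the whole expectation is $(1+\tau^2)^{N-1}(1+3^{p-1}\tau^2)\lesssim e^L$. The average of $3^j$ over all pairs is $(1+2/m)^{p-1}$. Since $\tau^2m^{p-1}=L\Lambda$,
$$\mathbb E(G-Y)^2=\mathbb EG^2-1\lesssim\frac1m+\frac{e^L}{L\Lambda}=o(1/L). \tag{10}$$

**Step 3: the residual.** Put $h=f_0-g$. Each coordinate of $\nabla_\ell h(\xi^{(t)})$ has the form $(Y-G)/m$, so (10) gives
$$\mathbb E\|\nabla_\ell h(\xi^{(t)})\|_2^2=o\big(1/(Lm)\big).$$
Because $g$ is linear in $y^\ell$,
$$h-y^\ell\cdot\nabla_\ell h=f_0-\|y^\ell\|_2^2/m,$$
and the right side has second moment $O(1/m)$ at a Gaussian point. Define
$$r_t^\ell=\Big(\frac{h-y^\ell\cdot\nabla_\ell h}{L},\ \nabla_\ell h\Big)\Big|_{\xi^{(t)}}\in\mathbb R^{m+1}.$$
Then $\langle r_t^\ell,z_t^\ell\rangle=h(\xi^{(t)})$ for every $\ell$. Since $L\to\infty$, we have $\mathbb E\|r_t^\ell\|_2^2=o(1/(Lm))$. With probability $1-o(1)$,
$$\sum_{t,\ell}\|r_t^\ell\|_2^2\le\frac N{Lm}. \tag{11}$$

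**Step 4: exact interpolation.** Assume (9), (11) and the conclusion of Lemma 5.1. Put $\bar r_t^\ell=r_t^\ell/\prod_{j\ne\ell}\|z_t^j\|_2$. The number $\beta_t=\langle\bar r_t^\ell,v_t^\ell\rangle$ does not depend on $\ell$. Define
$$R_t=\beta_t\,v_t^1\otimes\dots\otimes v_t^p+\sum_\ell v_t^1\otimes\dots\otimes(\bar r_t^\ell-\beta_tv_t^\ell)\otimes\dots\otimes v_t^p\in V_t .$$
The summands are orthogonal, so $\|R_t\|_2^2\le\sum_\ell\|\bar r_t^\ell\|_2^2$. Contracting $R_t$ with $z_t^j$ in all slots $j\ne\ell$ gives $r_t^\ell$.

Since $B^TB\succeq I/2$, there is a tensor $T$ with $\Pi_tT=R_t$ for all $t$ and
$$\|T\|_2^2\le2\sum_t\|R_t\|_2^2\lesssim\frac N{Lm^p}.$$
The contractions just described depend only on $\Pi_tT$, so they equal $r_t^\ell$ for $T$ as well. Therefore the polynomial
$$g_1=\big\langle T,\ (L,y^1)\otimes\dots\otimes(L,y^p)\big\rangle$$
has the same values and gradients as $h$ on $X$.

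The monomials of $g_1$ are distinct Hermite basis functions. By Cauchy–Schwarz,
$$\|g_1\|_1\le(m+L^2)^{p/2}\|T\|_2\lesssim\sqrt{N/L}.$$
Also $|c_0(g_1)|\le L^p\|T\|_2\lesssim L^pm^{-1/2}=o(1)$.

Thus $f=f_0-g-g_1$ lies in $\tilde{\mathcal N}(X)$, with $\|f\|_2\ge c_0(f)\ge1/2$ and $\|f\|_1\lesssim\sqrt{N/L}$. This proves $\tilde\rho(X)\gtrsim\sqrt{L/N}$. $\blacksquare$

*Proof of Corollary 1.* For part 1, enlarge the sample to $N'=\lceil c(p,\eta)K^{-2}s\log d\rceil$ points. For large $d$, $N'$ satisfies (3) and $\log(d^{p-1}/N')\ge(\eta/2)\log d$. If $c(p,\eta)$ is small, Theorem 3.2 gives $\tilde\rho>K/\sqrt s$ for the enlarged sample, and hence for the original one. Lemma 2.1 then applies. Part 2 follows from Theorem 3.1 and Lemma 2.1. $\blacksquare$

### 5.4. Theorem 3.3

Part 1 uses the classical cubature device of squaring polynomials that vanish at the nodes. Its quantitative form is close to the rank argument in [13] and the Schur product technique surveyed in [12].

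*Proof.* For part 1, choose $2N$ basis functions of order at most $q$. Their span contains orthonormal $g_1,\dots,g_N$ that vanish on $X$. The polynomial $f=\sum_ig_i^2$ lies in $\tilde{\mathcal N}(X)$ and has mean $N$.

We can write $f=\sum_{\alpha,\beta}Q_{\alpha\beta}\psi_\alpha\psi_\beta$, where $Q$ is a $2N\times2N$ orthogonal projection of rank $N$. Up to relabeling variables, the products $\psi_\alpha\psi_\beta$ come from a finite list depending only on $p$. Hence $\|\psi_\alpha\psi_\beta\|_1\lesssim1$, and
$$\|f\|_1\lesssim\|Q\|_1\le2N\|Q\|_2=2N^{3/2}.$$
Since $\|f\|_2\ge N$, part 1 follows.

For part 2, let $k=\min\{d,\lceil(p!\,N)^{1/(p-1)}\rceil\}$. Then $\binom{k+p}p>N(k+1)$. For $k=d$ this is the assumption, and otherwise it follows from $\binom{k+p}p\ge(k+1)^p/p!$.

On polynomials in the first $k$ variables, the data impose at most $N(k+1)$ linear conditions. Some nonzero $f\in\tilde{\mathcal N}(X)$ therefore has at most $N(k+1)+1\lesssim N^{p/(p-1)}$ nonzero coefficients. Cauchy–Schwarz gives the claim. $\blacksquare$

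### 5.5. Theorem 3.4

*Proof.* **Step 1: reduction to traces of tensors.** Write $f(x)=\sum_{k=0}^pT_k[x,\dots,x]$, with $T_k$ a symmetric tensor of order $k$. For a tuple $A$ of vectors, $T[A,\cdot]$ denotes the tensor left after inserting $A$ into the first slots of $T$.

The monomial coefficients of each $\psi_\alpha$ have bounded $\ell_1$ norm, so $\|T_k\|_1\lesssim\|f\|_1$. Gaussian integration by parts gives $\|f\|_2^2=\sum_j\|\mathbb E\nabla^jf(\boldsymbol\Xi)\|_2^2/j!$. By Wick's formula, the contribution of $T_k$ to $\mathbb E\nabla^jf$ vanishes unless $k-j=2i$ is even and nonnegative. In that case it is a constant multiple of $\operatorname{tr}^iT_k$, the contraction of $i$ pairs of slots. Hence
$$\|f\|_2\lesssim\sum_{k\le p}\ \sum_{0\le i\le k/2}\|\operatorname{tr}^iT_k\|_2. \tag{12}$$

**Step 2: probes.** To *probe* a tuple $(v_1,\dots,v_{k-1})$, with $2\le k\le p$, means to include in $X$ all points $\sum_la_lv_l$ with $a_l\in\{0,\dots,p-1\}$. There are at most $p^{p-1}$ of them.

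If $f\in\tilde{\mathcal N}(X)$, then $\nabla f(\sum a_lv_l)$ is a polynomial of degree at most $p-1$ in $a$ that vanishes on this grid. It therefore vanishes identically. Its coefficient of $a_1\cdots a_{k-1}$ gives
$$T_k[v_1,\dots,v_{k-1},\cdot]=0. \tag{13}$$
Every probe contains the origin, so also $T_0=0$ and $T_1=0$.

Let $M=\lfloor N/p^{p+2}\rfloor$. For each of the at most $p^2$ pairs $(k,i)$ with $k\ge2$, we will probe at most $p$ lists of at most $M$ tuples each. This ensures $|X|\le N$. All lists and averages are taken with multiplicity.

**Step 3: representing the trace.** Let $D\in[d,2d)$ be a power of two, so that $M\ge D^q$. Keeping $d$ columns of a Hadamard matrix of order $D$ gives rows $h_1,\dots,h_D\in\{\pm1\}^d$ with $D^{-1}\sum_bh_bh_b^T=I$.

Fix $(k,i)$, and put $T=T_k$ and $j=k-2i$. Let $\mathcal A_0$ be the list of the $D^i\le M$ tuples $(h_{b_1},h_{b_1},\dots,h_{b_i},h_{b_i})$. For $i=0$ it consists of the empty tuple. Then
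$$\operatorname{tr}^iT=\operatorname*{avg}_{A\in\mathcal A_0}T[A,\cdot].$$

If $j\le1$, probe the first $k-1$ vectors of every $A\in\mathcal A_0$. By (13), $\operatorname{tr}^iT=0$.

Suppose now that $j\ge2$. Set
$$n=\big\lfloor(M/D^i)^{1/(j-1)}\big\rfloor,\qquad M'=D^in^{j-1}.$$
Since $q\ge(p-1)/2$, we have $D\le M^{2/(p-1)}$. Therefore $M/D^i\ge M^{(p-1-2i)/(p-1)}\ge M^{(j-1)/(p-1)}$, and
$$n\ge\tfrac12M^{1/(p-1)},\qquad2^{-p}M\le M'\le M. \tag{14}$$

**Step 4: a reusable pool of vectors.** By (4) and (6), there are $x_1,\dots,x_n\in\{\pm1\}^d$ such that, for all $v\in\mathbb R^d$,
$$\|v\|_2\le3\operatorname*{avg}_t|\langle x_t,v\rangle|+C\sqrt{\frac{\log d}n}\,\|v\|_1 .$$
Let $S$ be any matrix with rows $S_1,\dots,S_d$. Apply this inequality to $v=S\gamma$, with $\gamma$ standard Gaussian, and take expectations. We have $\mathbb E|\langle w,\gamma\rangle|=\sqrt{2/\pi}\,\|w\|_2$. We also have $\mathbb E\|S\gamma\|_2\ge\sqrt{2/\pi}\,\|S\|_2$, by the singular value decomposition and Jensen's inequality. Hence
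$$\|S\|_2\le3\operatorname*{avg}_t\|x_t^TS\|_2+C\sqrt{\frac{\log d}n}\sum_{b=1}^d\|S_b\|_2. \tag{15}$$

For $0\le r\le j-1$, let $\mathcal A_r$ consist of the tuples of $\mathcal A_0$ followed by any $r$ vectors from the pool. Thus $|\mathcal A_r|=D^in^r$. Define
$$F_r=\operatorname*{avg}_{A\in\mathcal A_r}\|T[A,\cdot]\|_2 .$$
Then $\|\operatorname{tr}^iT\|_2\le F_0$. We probe the $M'$ tuples of $\mathcal A_{j-1}$, which have length $k-1$. This gives $F_{j-1}=0$.

**Step 5: fresh completions.** Fix $r\le j-2$. For each $A\in\mathcal A_r$, draw $n^{j-1-r}$ tuples $A'$, each made of $j-1-r$ random sign vectors. All draws are independent. This produces $M'$ tuples $(A,A')$ of length $k-1$.

For any tensor $U$ of order $k-1$, (4) gives $\mathbb E_{A'}|U[A,A']|\ge3^{-p}\|U[A,\cdot]\|_2$. The tensor products of the tuples $(A,A')$ are independent vectors in $\{\pm1\}^{d^{k-1}}$. By (6), we can fix the completions so that every $U$ vanishing on all these tuples satisfies
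$$\operatorname*{avg}_{A\in\mathcal A_r}\|U[A,\cdot]\|_2\lesssim\sqrt{\frac{\log d}{M'}}\,\|U\|_1. \tag{16}$$
We probe these tuples as well. In total, $j\le p$ lists have been probed for the pair $(k,i)$, and none of them depends on $f$.

**Step 6: the recursion.** Let $f\in\tilde{\mathcal N}(X)$. By (13), each slice $U_b=T[e_b,\cdot]$ satisfies (16). Moreover $\sum_b\|U_b\|_1=\|T\|_1$.

View $T[A,\cdot]$ as a matrix whose rows are indexed by its first free slot. By symmetry of $T$, its rows are $U_b[A,\cdot]$. Apply (15), average over $A\in\mathcal A_r$, and use (16):
$$F_r\le3F_{r+1}+\frac{C\log d}{\sqrt{nM'}}\,\|T\|_1 .$$
Iterating from $F_{j-1}=0$ and using (14) gives
$$\|\operatorname{tr}^iT\|_2\lesssim(\log d)\,M^{-p/(2(p-1))}\|f\|_1 .$$
Together with (12) and $M\gtrsim N$, this proves the theorem. $\blacksquare$

*Proof of Corollary 2.* Suppose that $N$ points allow (1) with $K=1$. Then $N\ge1$, and $\tilde\rho\le s^{-1/2}$ by Lemma 2.1.

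Part 1 of Theorem 3.3 gives $N\gtrsim\min\{s,d^q\}$. Part 2 gives $N\gtrsim s^{1-1/p}$ unless $N\ge P/(d+1)$. In that case the same bound holds because $s\le P$. The maximum of these two lower bounds is $\Phi(s)$.

For the upper bound, $\tilde\rho\le1/(4\sqrt s)$ is achieved with $O(s\log d)$ points by Theorem 3.1. It is also achieved with $O(\max\{d^q,(s\log^2d)^{1-1/p}\})$ points by Theorem 3.4. Take the smaller set and apply Lemma 2.1. $\blacksquare$

### 5.6. Theorem 3.5

*Proof.* **Upper bound.** We use a mixed-norm argument of the kind behind Littlewood's inequality [21]. Let $f=\sum c_\alpha\psi_\alpha\in\tilde{\mathcal N}(X)$ with $\|f\|_1\le1$, and write $\rho=\rho(X)$. Each $\partial_if$ lies in $\mathcal N(X)$, so
$$\sum_i\|\partial_if\|_2\le\rho\sum_i\|\partial_if\|_1\le p\rho. \tag{17}$$

For $|\beta|\le p-1$ put $\gamma_\beta=(\sum_ic_{\beta+e_i}^2)^{1/2}$. Minkowski's inequality gives
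$$\|f-c_0\|_2\le\Big(\sum_i\|\partial_if\|_2^2\Big)^{1/2}\le\rho\Big(\sum_i\|\partial_if\|_1^2\Big)^{1/2}\le\sqrt p\,\rho\sum_\beta\gamma_\beta .$$
For each $b$ there are $O(d^{p-2})$ indices $\beta$ with $\beta_b\ge1$, and over these indices $\sum\gamma_\beta^2\le p\|\partial_bf\|_2^2$. Also $\gamma_0\le\sum_i\|\partial_if\|_2$. Cauchy–Schwarz and (17) give $\sum_\beta\gamma_\beta\lesssim d^{(p-2)/2}\rho$.

Hence $\tilde\rho_0\lesssim\min\{\rho,\ d^{(p-2)/2}\rho^2\}$. Theorem 3.1 now gives the upper bound with probability at least $1-1/d$.

**Lower bound.** Use the blocks of Section 5.3, and put $\bar y_t^\ell=y_t^\ell/\|y_t^\ell\|_2$. In $(\mathbb R^m)^{\otimes p}$ consider the $pmN$ unit vectors
$$u_{t,\ell,b}=\bar y_t^1\otimes\dots\otimes e_b\otimes\dots\otimes\bar y_t^p,$$
with $e_b$ in slot $\ell$. Let $\Gamma$ be their Gram matrix, and let $Q$ be the projection onto their orthogonal complement.

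Each column of $Q$ is the coefficient vector of a multilinear form in $\tilde{\mathcal N}(X)$ with mean zero. Its diagonal entry is therefore at most $\tilde\rho_0$ times its $\ell_1$ norm. Summing over the columns gives, for large $d$,
$$m^p/2\le m^p-pmN\le\operatorname{tr}Q\le\tilde\rho_0\,\|Q\|_1. \tag{18}$$

Put $H_{t,\ell}=\sum_bu_{t,\ell,b}u_{t,\ell,b}^T$, $H_\ell=\sum_tH_{t,\ell}$ and $H=\sum_\ell H_\ell$. The positive eigenvalues of $H$ and $\Gamma$ agree, and $Q$ projects onto $\ker H$. Hence $\|Q-I+H\|_2\le\|\Gamma-I\|_2$.

We have $\mathbb EH_{t,\ell}=m^{1-p}I$, so $\mathbb E\operatorname{tr}(H_{t,\ell}H_{t',\ell'})=m^{2-p}$ for $t\ne t'$. For $\ell\ne\ell'$, $\operatorname{tr}(H_{t,\ell}H_{t,\ell'})=1$. It follows that
$$\mathbb E\|\Gamma-I\|_2^2\le p^2(N+N^2m^{2-p}),\qquad\mathbb E\|H_\ell\|_2^2\le mN+N^2m^{2-p}\le2mN .$$

The matrix $H_\ell$ acts as the identity in slot $\ell$, so it has at most $m^{2p-1}$ nonzero entries. By Cauchy–Schwarz,
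$$\mathbb E\|Q\|_1\le m^p+m^{p-1/2}\sum_\ell\mathbb E\|H_\ell\|_2+m^p\,\mathbb E\|\Gamma-I\|_2\lesssim m^p\big(\sqrt N+Nm^{1-p/2}\big).$$
Markov's inequality and (18) give $\tilde\rho_0\ge c\,\omega$ with probability at least $0.95$. $\blacksquare$

## 6. Conclusion

For Hermite expansions of fixed order $p\ge3$ in high dimension, we determined how much gradients can reduce the sample size needed for the uniform estimate (1). With Gaussian samples and $(\log d)^{2p}\le s\le d^{p-1-\eta}$, they save at most a constant factor. With optimal points, and up to logarithms, the sample size grows like $s$ until it reaches $d^{\lfloor p/2\rfloor}$, stays at that level for a range of $s$, and then grows like $s^{1-1/p}$.

We have not tracked the dependence of the constants on $p$, and a logarithmic gap remains for optimal points. The structured points were analyzed only for exact data. Since computed derivatives are often less accurate than computed values [1], their sensitivity to noise would need to be studied before they are used in simulations.

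## References

[1] J. Peng, J. Hampton, A. Doostan. On polynomial chaos expansion via gradient-enhanced $\ell_1$-minimization. *J. Comput. Phys.* 310, 2016. arXiv:1506.00343.

[2] R. Ghanem, P. Spanos. *Stochastic Finite Elements: A Spectral Approach*. Springer, 1991.

[3] A. Doostan, H. Owhadi. A non-adapted sparse approximation of PDEs with stochastic inputs. *J. Comput. Phys.* 230, 2011.

[4] J. D. Jakeman, M. S. Eldred, K. Sargsyan. Enhancing $\ell_1$-minimization estimates of polynomial chaos expansions using basis selection. arXiv:1407.8093.

[5] L. Guo, A. Narayan, T. Zhou. A gradient enhanced $\ell_1$-minimization for sparse approximation of polynomial chaos expansions. arXiv:1802.08837.

[6] B. Adcock, Y. Sui. Compressive Hermite interpolation: sparse, high-dimensional approximation from gradient-augmented measurements. arXiv:1712.06645.

[7] A. Yu. Garnaev, E. D. Gluskin. The widths of a Euclidean ball. *Soviet Math. Dokl.* 30, 1984.

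[8] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[9] B. S. Kashin, V. N. Temlyakov. A remark on compressed sensing. *Math. Notes* 82, 2007.

[10] G. Lecué, S. Mendelson. Sparse recovery under weak moment assumptions. arXiv:1401.2188.

[11] D. Krieg. Tractability of sampling recovery on unweighted function classes. arXiv:2304.14169.

[12] D. Krieg, J. Vybíral. New lower bounds for the integration of periodic functions. arXiv:2302.02639.

[13] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.

[14] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson. Query efficient structured matrix learning. arXiv:2507.19290.

[15] C. Musco, I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179.

[16] A. S. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

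[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[18] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, Birkhäuser, 2016.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[21] R. Blei. *Analysis in Integer and Fractional Dimensions*. Cambridge University Press, 2001.
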